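# Satisfiability for Knowing How over Reversible Actions is NP-complete, and Undecidable if They Also Commute

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the logic of knowing how over linear plans, with an unbounded supply of action symbols, on transition systems where every action can be undone by some plan. Satisfiability is NP-complete both over all such systems and over the finite ones, although these two problems differ and finite models may need exponentially many states. The proof rests on an exact description of the abilities that a permutation group can give an agent. If the actions must also commute, satisfiability becomes undecidable: it is $\Pi^0_1$-complete in general and $\Sigma^0_1$-complete over finite systems.

## 1 Introduction

In the logic $\mathfrak L(\mathsf{Kh})$ of Wang (2015), the formula $\mathsf{Kh}(\varphi,\psi)$ says that a single sequence of actions leads from every $\varphi$-state to $\psi$-states. Model checking for this logic is PSpace-complete (Demri and Fervari, 2023). Satisfiability was placed in $\Sigma_2^{\mathsf P}$ by Areces et al. (2023). Areces et al. (2026) then proved it NP-complete, with models of polynomial size.

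That proof witnesses $\mathsf{Kh}(\psi,\chi)$ by an action connecting every $\psi$-state to every $\chi$-state. Such an action erases all information about where it started. This is impossible in many familiar domains, such as permutation puzzles, reversible circuits and panels of switches. We therefore ask: *which specifications of an agent's abilities can be met by actions that can be undone?*

**Contributions.** We prove the last two rows of the following table.

| Satisfiability over | all models | finite models |
|---|---|---|
| arbitrary actions (Areces et al., 2026) | NP-complete | NP-complete |
| reversible actions | NP-complete | NP-complete |
| reversible, commuting actions | $\Pi^0_1$-complete | $\Sigma^0_1$-complete |

The NP bounds follow from a representation theorem (Thm. 1). Reversibility adds exactly one principle, contraposition, and finiteness adds exactly one more, compatibility with counting. Finite reversible models of exponential size always suffice, and are sometimes necessary.

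Undecidability holds already for conjunctions of positive atoms. Over arbitrary actions, these only require that an inhabited precondition have an inhabited postcondition (Areces et al., 2026, Lemma 2). The obstacle to a reduction is that the language cannot say that two atoms share a witness. We show that commuting witnesses can be forced to agree on most of their spectrum, and that this suffices to recover a grid.

Reversibility has been studied in planning as a property to be checked in a given domain (Eiter et al., 2008; Canonaco et al., 2026). We know of no earlier work on satisfiability of $\mathfrak L(\mathsf{Kh})$ under this restriction. Our counting condition comes from comparative probability (Kraft et al., 1959; Scott, 1964). The use of Fourier moduli to compare sets up to translation is classical in phase retrieval (Rosenblatt, 1984). Other borrowed tools are credited where they appear.

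**Outline.** Sec. 2 fixes the definitions. Sec. 3 proves the representation theorem and the NP bounds. Sec. 4 treats commuting actions, and Sec. 5 closes with an open question.

## 2 Preliminaries

### 2.1 The logic $\mathfrak L(\mathsf{Kh})$

Fix countably infinite sets $\mathsf{Prop}$ and $\mathsf{Act}$. Formulas are built from $\mathsf{Prop}$ using Boolean connectives and $\mathsf{Kh}(\varphi,\psi)$. A model has a non-empty set $S$ of states, binary relations $(R_a)_{a\in\mathsf{Act}}$ and a valuation $V$.

A plan $\pi\in\mathsf{Act}^*$ determines a relation $R_\pi$ by composition. It *witnesses* $\mathsf{Kh}(\varphi,\psi)$ if no execution of $\pi$ from $[\![\varphi]\!]$ gets stuck and $R_\pi([\![\varphi]\!])\subseteq[\![\psi]\!]$. The formula holds everywhere if it has a witness, and nowhere otherwise. A model *satisfies* $\varphi$ if $[\![\varphi]\!]\neq\emptyset$. We write $\mathsf A\varphi$ for $\mathsf{Kh}(\neg\varphi,\bot)$, which says that $\varphi$ holds in all states.

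### 2.2 Reversible models

**Definition 1.** A model is *reversible* if for each action $a$ there is a plan $\pi$ such that $R_{a\pi}$ is the identity. It is *commutative* if $R_{ab}=R_{ba}$ for all actions $a,b$.

In a reversible model, every element of the monoid $G=\{R_\pi\mid\pi\in\mathsf{Act}^*\}$ has a right inverse. Hence $G$ is a group of permutations of $S$, no execution gets stuck, and
$$\mathsf{Kh}(\varphi,\psi)\text{ holds}\quad\text{iff}\quad g[\![\varphi]\!]\subseteq[\![\psi]\!]\text{ for some }g\in G.$$

Conversely, this clause interprets formulas in any permutation group. Given a formula, we can pass to the subgroup generated by one witness for each true $\mathsf{Kh}$-subformula without changing its truth set. We can then name these generators and their inverses by actions, and let all other actions be the identity. So we treat reversible models as triples $\langle S,G,V\rangle$ with $G$ any permutation group on $S$. The commutative ones are those with $G$ abelian.

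**Example 1.** Inverting a witness shows that $\mathsf{Kh}(p,q)\to\mathsf{Kh}(\neg q,\neg p)$ is valid in reversible models. It fails in a two-state model where $p$ holds everywhere and an action sends both states to the only $q$-state.

The formula $\mathsf{Kh}(p,p\wedge q)\wedge p\wedge\neg q$ is satisfied in $\mathbb Z$ under translations, with $V(p)=\mathbb Z_{\geq0}$ and $V(q)=\mathbb Z_{\geq1}$. By counting, it has no finite reversible model.

### 2.3 Conjunctions of atoms

A *positive atom* is a formula $\mathsf{Kh}(\psi,\chi)$ with $\psi,\chi$ propositional, and a *negative atom* is the negation of one. The next lemma is the first step in the proof of Areces et al. (2026, Thm. 2).

**Lemma 1.** *A nondeterministic polynomial-time procedure turns any formula $\varphi$ into a conjunction of atoms*
$$\bigwedge_{i\in I}\mathsf{Kh}(\psi_i,\chi_i)\ \wedge\ \bigwedge_{j\in J}\neg\mathsf{Kh}(\psi_j,\chi_j),\qquad J\ne\emptyset,\tag{1}$$
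*so that a model satisfies $\varphi$ iff it satisfies one of the possible outputs.*

*Proof.* Guess the truth value of an innermost $\mathsf{Kh}$-subformula, record the guess as an atom, and replace the subformula by that value. Repeat until a propositional formula $\theta$ remains, and add $\neg\mathsf{Kh}(\theta,\bot)$. ∎

### 2.4 Coloured systems

Let $\Omega$ be a finite non-empty set of *colours*. A *system* is a permutation group $G$ on a set $S$, together with a colouring $\kappa:S\to\Omega$. For $A,B\subseteq\Omega$, put $\bar A=\Omega\setminus A$ and $S_A=\kappa^{-1}(A)$. Write $A\leadsto B$ if $gS_A\subseteq S_B$ for some $g\in G$. If $\kappa$ is onto, we say that the system *represents* the relation $\leadsto$.

The *sum* of finitely many systems is their disjoint union, acted on by the product of their groups. Its relation $\leadsto$ is the intersection of the relations of the summands.

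## 3 Satisfiability over Reversible Models is in NP

We first determine which relations can be represented. The candidates are the following.

**Definition 2.** An *ability order* is a preorder $\preceq$ on $2^\Omega$ such that:

- (O1) $A\subseteq B$ implies $A\preceq B$;
- (O2) $A\preceq B$ implies $\bar B\preceq\bar A$;
- (O3) $A\preceq\emptyset$ implies $A=\emptyset$.

Write $A\prec B$ if $A\preceq B$ and $B\not\preceq A$. A *weight* for $\preceq$ is a map $w:\Omega\to\mathbb Z_{>0}$, extended additively to sets, such that $A\preceq B$ implies $w(A)\le w(B)$, and $A\prec B$ implies $w(A)<w(B)$.

Supplying a permutation for each pair $A\preceq B$ is easy. The difficulty is to ensure that no product of these permutations creates an unwanted ability. We do this by making them all preserve a partition.

A *block system* is a system whose states are partitioned into blocks of equal cardinality, and whose group consists of all permutations that map blocks to blocks. Fix an ability order and a non-empty $A_0\subseteq\Omega$, and let
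$$\mathcal U=\{C\subseteq\Omega\mid A_0\preceq C\}.$$
This family is upward closed under $\preceq$, contains $\Omega$, and omits $\emptyset$. A block system that uses every colour *separates at $A_0$* if:

- (B1) $A\preceq B$ implies $A\leadsto B$;
- (B2) $S_C$ contains a whole block iff $C\in\mathcal U$.

In such a system $S_{A_0}$ contains a block, and so does each of its images. Therefore
$$A_0\leadsto B\quad\text{iff}\quad A_0\preceq B.\tag{2}$$

Call $C$ *proper* if $C\notin\{\emptyset,\Omega\}$. Condition (B1) is trivial when $A=\emptyset$ or $B=\Omega$. In all other cases both $A$ and $B$ are proper, by (O2) and (O3).

### 3.1 Separation in infinite systems

**Lemma 2.** *For every ability order and non-empty $A_0$, some countable block system separates at $A_0$.*

*Proof.* For each $E\in\mathcal U$, take $\aleph_0$ blocks of size $\aleph_0$, in which every colour of $E$ occurs infinitely often and no other colour occurs. Then (B2) holds.

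Relative to a set $C$, call a block *empty*, *split* or *full* according as none, some but not all, or all of its states lie in $S_C$. Order the three kinds as listed. A kind that occurs does so infinitely often, and both parts of a split block are infinite.

Let $A\preceq B$ be proper. Both sets have split blocks, since $\Omega\in\mathcal U$. If $A$ has full blocks, then so does $B$. If $B$ has empty blocks, then so does $A$, because $\bar B\preceq\bar A$. So every kind occurring for $A$ is at most some kind occurring for $B$, and every kind occurring for $B$ is at least some kind occurring for $A$.

By dividing the blocks of each kind into infinite parts, we obtain a permutation $\sigma$ of the blocks such that the $A$-kind of $b$ is at most the $B$-kind of $\sigma(b)$. Each block $b$ can then be mapped bijectively to $\sigma(b)$, taking $b\cap S_A$ into $S_B$. This proves (B1). ∎

### 3.2 Separation in finite systems

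With finitely many blocks, their numbers must match exactly. We keep track of them with polynomials.

Record a block with $v_t$ states of colour $t$ by the monomial $z^v=\prod_t z_t^{v_t}$. A finite block system with blocks of size $N$ is then a non-zero homogeneous polynomial $F$ of degree $N$ with non-negative integer coefficients.

For any polynomial $F$, let $F_C(x)$ result from setting $z_t=x$ for $t\in C$ and $z_t=1$ otherwise. Let $\|F\|$ be the sum of the absolute values of the coefficients. Let $\operatorname{tail}_k(f)$ be the sum of the coefficients of $f(x)$ in degrees at least $k$.

In a block system, $\operatorname{tail}_k(F_C)$ counts the blocks with at least $k$ states in $S_C$. Consequently,
$$\operatorname{tail}_k(F_A)\le\operatorname{tail}_k(F_B)\text{ for all }1\le k\le N\quad\text{implies}\quad A\leadsto B.\tag{3}$$
Indeed, sort the blocks once by their number of $A$-states and once by their number of $B$-states, and match the two lists.

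**Example 2.** The system $z_1^2+3z_2z_3$ has two states of colour 1 and three of colour 2. Still, $\{1\}\leadsto\{2\}$ fails, since no block has two states of colour 2.

Let $h(C)$ be the largest number of steps in a $\prec$-chain ending in $C$.

**Lemma 3.** *For every ability order with a weight $w$ and every non-empty $A_0$, some finite block system separates at $A_0$. The logarithm of its number of states is bounded by a polynomial in $|\Omega|$, $h(\Omega)$ and $\log w(\Omega)$.*

*Proof.* Put $m=|\Omega|$ and $W=w(\Omega)$. If $m=1$, a single state suffices. Otherwise let
$$L=m!\,W,\qquad N=m^2L.$$
Call a monomial of degree $N$ *inner* if it is divisible by $z^w$. Inner blocks contain every colour, so they do not affect (B2) for proper sets. We first build a polynomial $P$ whose inner monomials may have negative coefficients. We then add enough inner blocks to compensate.

*Step 1: multiplicities.* Let $\beta(C)=2^{m\,h(C)}$ for $C\in\mathcal U$, and $\beta(C)=0$ otherwise. Then $A\preceq B$ implies $\beta(A)\le\beta(B)$. By Möbius inversion,
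$$\beta(C)=\sum_{E\subseteq C}\mu(E),\qquad\text{where }\ \mu(E)=\sum_{D\subseteq E}(-1)^{|E\setminus D|}\beta(D).$$
If $E\notin\mathcal U$, then no subset of $E$ is in $\mathcal U$, so $\mu(E)=0$. If $E\in\mathcal U$, then $\mu(E)>0$. Indeed, each $D\subsetneq E$ has smaller weight than $E$, so $D\prec E$ and $\beta(D)\le2^{-m}\beta(E)$. (This is the usual way to fit a belief function to an ordering; cf. Wong et al., 1991.)

*Step 2: blocks that omit colours.* For $E\in\mathcal U$ and $0\le j\le m$, let
$$v(E,j)=\Big(1-\frac jm\Big)\frac N{|E|}\,\mathbf 1_E+\frac jm\cdot\frac Nm\,\mathbf 1_\Omega .$$
This is an integer vector with sum $N$, and its non-zero entries are at least $L$. Its support is $E$ for $j=0$, and $\Omega$ otherwise. Put
$$P^0=\sum_{E\in\mathcal U}\mu(E)\sum_{j=0}^m(-1)^j\binom mj z^{v(E,j)}.$$

Let $C$ be proper. Since $v(E,j)$ is affine in $j$, each $E$ contributes to $P^0_C$ a term $\mu(E)x^{r}(1-x^{s})^m$ with $r,s\in\mathbb Z$. Hence $(x-1)^m$ divides $P^0_C$. By Step 1, the constant coefficient of $P^0_C$ is $\beta(\bar C)$ and the coefficient of $x^N$ is $\beta(C)$. Every other term comes from a support meeting both $C$ and $\bar C$, so its degree lies in $[L,N-L]$.

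The polynomial
$$q_C(x)=\beta(\bar C)\,(1-x^L)^m+\beta(C)\,x^N(1-x^{-L})^m$$
has the same divisibility, the same two extreme coefficients, and all other degrees in $[L,N-L]$. Therefore
$$q_C-P^0_C=(x-1)^{m-1}r_C,$$
where $r_C\in\mathbb Z[x]$ only has terms of degree in $[L,\,N-L-m+1]$.

*Step 3: correcting one set at a time.* We use polynomials that change one projection and are invisible in the others, like the switching components of discrete tomography (Hajdu and Tijdeman, 2001).

Choose one set $C$ from each complementary pair of proper sets. Take a spanning tree of the complete bipartite graph between $C$ and $\bar C$. Let $\Delta^C$ be the product of $z_s-z_t$ over its $m-1$ edges, where $s\in C$ and $t\in\bar C$. Then $(\Delta^C)_C=(x-1)^{m-1}$. A tree has only one bipartition, so $(\Delta^C)_D=0$ for $D\notin\{C,\bar C\}$.

Obtain $R^C$ from $r_C$ by replacing each $x^k$ with a monomial that is divisible by $z^w$, has degree $k$ in the variables of $C$, and has degree $N-m+1-k$ in the others. Such a monomial exists because both degrees are at least $L\ge W$. Summing over the chosen sets, define
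$$P=P^0+\sum_C\Delta^CR^C.$$

Then $P_C=q_C$ for each chosen $C$. Moreover, $P_{\bar C}(x)=x^NP_C(1/x)$ by homogeneity, and $q_{\bar C}(x)=x^Nq_C(1/x)$. Thus
$$P_C=q_C\quad\text{for every proper }C.\tag{4}$$
All monomials added in this step are inner. So the non-inner monomials of $P$ are exactly the $z^{v(E,0)}$ with $E\in\mathcal U\setminus\{\Omega\}$, and their coefficients are positive.

*Step 4: removing negative coefficients.* For each inner monomial $z^v$ occurring in $P$, let
$$Q^v=z^w\prod_{t\in\Omega}\Big(\sum_{s\in\Omega}w(s)\,z_s^{\,v_t-w(t)}\Big).$$
Also let
$$Q^*=z^w\sum_{s\in\Omega}w(s)\,z_s^{N-W},\qquad Q=Q^*+\sum_vQ^v.$$
These polynomials consist of inner monomials with positive integer coefficients, and $z^v$ occurs in $Q^v$.

The polynomial $Q^v_C/W^m$ is the probability generating function of
$$w(C)+\sum_t\big(v_t-w(t)\big)\,\eta_t,$$
where the $\eta_t$ are independent Bernoulli variables of mean $w(C)/W$. So $Q^v_C$ depends on $C$ only through $w(C)$, and its tails are non-decreasing in $w(C)$. The same holds for
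$$Q^*_C=(W-w(C))\,x^{w(C)}+w(C)\,x^{N-W+w(C)}.$$
In addition,
$$\operatorname{tail}_k(Q_C^*)=w(C)\quad\text{for }L<k\le N-L.\tag{5}$$

Set $\lambda=2\|P\|+1$ and $F=P+\lambda Q$. All coefficients of $F$ are non-negative, so $F$ is a block system. The colour sets of its blocks are exactly the members of $\mathcal U$, which gives (B2).

*Step 5: checking (B1).* Let $A\preceq B$ be proper. If $w(A)=w(B)$, then also $B\preceq A$. Hence $\beta(A)=\beta(B)$, and $\beta(\bar A)=\beta(\bar B)$ by (O2). By (4), $F_A=F_B$.

If $w(A)<w(B)$, the tails of $Q_A$ are at most those of $Q_B$. For $P$ we use (4) and $q_C(1)=0$, and distinguish three ranges.

- For $1\le k\le L$, we have $\operatorname{tail}_k(P_A)=-\beta(\bar A)\le-\beta(\bar B)=\operatorname{tail}_k(P_B)$.
- For $N-L<k\le N$, we have $\operatorname{tail}_k(P_A)=\beta(A)\le\beta(B)=\operatorname{tail}_k(P_B)$.
- For $L<k\le N-L$, the tails of $P_A$ and $P_B$ differ by at most $2\|P\|$. By (5), the tail of $\lambda Q_B$ exceeds that of $\lambda Q_A$ by at least $\lambda$.

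In both cases, (3) gives $A\leadsto B$.

*Size.* Both $\|P^0\|$ and $\|q_C\|$ are at most $2^{m(h(\Omega)+3)}$. Each exact division by $x-1$ increases the norm by a factor of at most $N$, and $\|\Delta^C\|\le2^m$. So $\log\lambda$ is bounded by a polynomial in $m$, $h(\Omega)$ and $\log W$. The number of states is $N\cdot F(1,\dots,1)\le N\lambda(W+\|P\|W^m)$. ∎

**Theorem 1.** *Let $\Omega$ be finite and non-empty. A relation on $2^\Omega$ is represented by some system iff it is an ability order. It is represented by a finite system iff it is an ability order that has a weight.*

*Proof.* A represented relation is a preorder satisfying (O1) and (O3), and inverting witnesses gives (O2). In a finite system, $w(t)=|\kappa^{-1}(t)|$ is a weight. Indeed, $gS_A\subseteq S_B$ gives $|S_A|\le|S_B|$, and in case of equality $g^{-1}S_B=S_A$.

Conversely, take the sum over all non-empty $A_0$ of the systems given by Lemma 2 or Lemma 3. It represents $\preceq$ by (B1) and (2). ∎

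### 3.3 The satisfiability algorithm

Let $\varphi$ be a conjunction (1) with $n$ atoms, and let $\Omega$ be a non-empty set of truth assignments to its variables. Write $A_k,B_k\subseteq\Omega$ for the sets defined by $\psi_k,\chi_k$. Given $I_0\subseteq I$, the *generating pairs* are
$$(A_i,B_i),\ (\bar B_i,\bar A_i)\quad(i\in I),\qquad\quad(B_i,A_i),\ (\bar A_i,\bar B_i)\quad(i\in I_0).$$
Let $\preceq$ be the least preorder containing inclusion and the generating pairs. It satisfies (O1) and (O2). We call $(\Omega,I_0)$ a *certificate* if:

- (C1) no generating pair has a non-empty first component and an empty second one;
- (C2) $A_j\not\preceq B_j$ for all $j\in J$.

A certificate is *weighted* if there is $w:\Omega\to\mathbb Q$ with
$$w(t)\ge1\ \ (t\in\Omega),\qquad w(B_i)=w(A_i)\ \ (i\in I_0),\qquad w(B_i)\ge w(A_i)+1\ \ (i\in I\setminus I_0).\tag{6}$$

Condition (C1) is equivalent to (O3). Condition (C2) is a reachability test in the graph whose edges are the generating pairs and the inclusions among the sets $A_k,B_k,\bar A_k,\bar B_k$.

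**Lemma 4.** *The formula $\varphi$ has a reversible model iff it has a certificate with $|\Omega|\le(4n+1)^2+n$. It has a finite reversible model iff it has a weighted certificate within this bound.*

*Proof.* ($\Leftarrow$) The relation $\preceq$ is an ability order. Each $A_j$ with $j\in J$ is non-empty, by (C2). Take the sum of systems separating at these sets, and read colours as truth assignments. The positive atoms hold by (B1), and the negative ones by (2) and (C2).

If the certificate is weighted, scale a solution of (6) to integers. No inclusion or generating pair decreases $w$. An inclusion that preserves $w$ is an equality, and the reverse of a generating pair that preserves $w$ is again a generating pair. So $w$ is a weight for $\preceq$, and Lemma 3 makes the model finite.

($\Rightarrow$) Let $\Omega'$ be the set of assignments realized in the model. For the first claim put $I_0=\emptyset$. For the second, let $w'(t)$ count the states realizing $t$, and put $I_0=\{i\in I\mid w'(A_i)=w'(B_i)\}$. Every generating pair lies in $\leadsto$, so $(\Omega',I_0)$ is a certificate.

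Consider the at most $4n+1$ sets $A_k,B_k,\bar A_k,\bar B_k,\emptyset$. Let $\Omega''\subseteq\Omega'$ consist of one witness for each failed inclusion between two of them. Conditions (C1) and (C2) depend only on which of these inclusions hold. Hence $(\Omega,I_0)$ is a certificate whenever $\Omega''\subseteq\Omega\subseteq\Omega'$. This proves the first claim.

For the second, we use sparse solutions as in Fagin et al. (1990). Write $w=\mathbf 1_{\Omega''}+y$, and consider the equations
$$w(B_i)-w(A_i)=w'(B_i)-w'(A_i)\qquad(i\in I)$$
in non-negative unknowns $(y_t)_{t\in\Omega'}$. They are solved by $w=w'$, so they have a basic solution in which at most $n$ of the $y_t$ are non-zero. Let $\Omega$ be the support of the resulting $w$. A multiple of $w$ satisfies (6). ∎

**Theorem 2.** *Satisfiability of $\mathfrak L(\mathsf{Kh})$ over reversible models, and over finite reversible models, is NP-complete.*

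*Proof.* Apply Lemma 1, guess $(\Omega,I_0)$ within the bound of Lemma 4, and test (C1) and (C2). In the finite case, also test (6) by linear programming. For hardness, every satisfiable propositional formula has a one-state reversible model. ∎

### 3.4 Small model property

The algorithm never builds the model, which can be too large to guess.

**Corollary 1.** *If $\varphi$ has a finite reversible model, then it has one with at most $2^{\mathrm{poly}(|\varphi|)}$ states. There are formulas with $O(n)$ symbols that have finite reversible models, but none with fewer than $2^n$ states.*

*Proof.* By Lemma 1, we may assume that $\varphi$ is a conjunction of $n$ atoms. Take a weighted certificate as in Lemma 4. The system (6) has an integer solution of polynomial bit length. So, by Lemma 3, it remains to bound $h(\Omega)$.

Refine a $\prec$-chain into inclusions and generating pairs, and delete loops. No strict step is lost, since all sets on a loop are equivalent. Each of the at most $4n$ generating pairs is now used at most once, and there are at most $|\Omega|$ consecutive inclusions. Hence $h(\Omega)\le(4n+1)(|\Omega|+1)$.

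For the lower bound, take
$$p_0\wedge\bigwedge_{i<n}\big(\mathsf{Kh}(p_i,\,p_{i+1}\wedge q)\wedge\mathsf{Kh}(p_i,\,p_{i+1}\wedge\neg q)\big).$$
This forces $|V(p_{i+1})|\ge2|V(p_i)|$. It is satisfied under the full symmetric group when the $V(p_i)$ are disjoint sets of size $2^i$ and $q$ holds in half of each $V(p_{i+1})$. ∎

## 4 Satisfiability over Commutative Reversible Models is Undecidable

A *domino system* $\mathcal D$ consists of a finite set $D$ and relations $H_1,H_2\subseteq D^2$. A *tiling* is a map $\tau:\mathbb Z^2\to D$ with $(\tau(y),\tau(y+e_\ell))\in H_\ell$ for all $y$ and $\ell\in\{1,2\}$, where $e_1,e_2$ are the unit vectors. It is *periodic* if it is invariant under a subgroup of finite index.

**Proposition 1** (Berger, 1966; Gurevich and Koryakov, 1972). *The existence of a tiling is $\Pi^0_1$-complete, and the existence of a periodic tiling is $\Sigma^0_1$-complete.*

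### 4.1 From tilings to models

Given $\mathcal D$, let $\Omega$ consist of the tuples
$$(e,f,d_0,d_1,d_2)\in\{0,1\}^2\times\mathbb Z_9\times D^3\quad\text{with }(d_1,d_0)\in H_1\text{ and }(d_2,d_0)\in H_2 .$$
We may assume $\Omega\neq\emptyset$, as otherwise there is no tiling. Intuitively, $d_0$ is a domino with left neighbour $d_1$ and lower neighbour $d_2$. The component $e$ divides each grid step into two half-steps, and $f$ numbers nine copies of the grid.

Let $\Omega_e$ be the set of colours with first component $e$, and let $K=\mathbb Z_9\times D$. For $k=(f,d)\in K$ and $\ell\in\{1,2\}$, define three sets of colours, all with second component $f$:

- $A_k$ contains those in $\Omega_0$ with $d_0=d$;
- $B^\ell_k$ contains those in $\Omega_{e_\ell}$ with $d_0=d$;
- $C^\ell_k$ contains those in $\Omega_0$ with $d_\ell=d$.

For $X\subseteq K$, write $A_X=\bigcup_{k\in X}A_k$, and likewise $B_X^\ell$ and $C_X^\ell$. Let $\mathcal E$ be the following list of pairs, in which all unions are disjoint:

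- (E1) $(\Omega_0,\Omega_e)$, for $e\in\{0,1\}^2$;
- (E2) $(A_{(0,d)},A_{(f,d)})$, for $(f,d)\in K$;
- (E3) $(A_X\cup B^\ell_Y,\ B^\ell_X\cup C^\ell_Y)$, for $X,Y\subseteq K$ and $\ell\in\{1,2\}$.

Take a variable $p_t$ for each colour $t$, and put $p_A=\bigvee_{t\in A}p_t$. The following conjunction of positive atoms is computable from $\mathcal D$:
$$\varphi_{\mathcal D}=\mathsf A(\text{exactly one }p_t\text{ holds})\ \wedge\bigwedge_{(A,B)\in\mathcal E}\big(\mathsf{Kh}(p_A,p_B)\wedge\mathsf{Kh}(p_B,p_A)\big).$$

**Lemma 5.** *If $\mathcal D$ has a tiling, then $\varphi_{\mathcal D}$ has a commutative reversible model in which, for each $(A,B)\in\mathcal E$, some group element maps $S_A$ onto $S_B$. If the tiling is periodic, the model can be taken finite.*

*Proof.* Let $\mathbb Z^2\times\mathbb Z_9$ act on itself by translation. For $e\in\{0,1\}^2$, give the state $(2y+e,f)$ the colour
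$$(e,\ f,\ \tau(y),\ \tau(y-e_1),\ \tau(y-e_2)).$$
Translation by $(e,0)$ serves for (E1), and translation by $(0,f)$ for (E2). Translation by $(e_\ell,0)$ maps $S_{A_k}$ onto $S_{B^\ell_k}$, and the latter onto $S_{C^\ell_k}$, so it serves for (E3). If $\tau$ is invariant under a subgroup $\Lambda$ of finite index, take the quotient by $2\Lambda\times\{0\}$. ∎

### 4.2 From models to tilings

In an arbitrary model, each pair in (E3) may have a different witness. We combine these witnesses by a majority vote at each frequency. The result is a pair of unitary operators, which will play the role of the two grid directions.

We need the Littlewood–Offord bound of Erdős (1945): given nine non-zero real numbers, at most $\binom94=126$ of the $512$ subsets of their indices give the same sum. The bound extends to complex numbers, by applying a real-linear functional that vanishes on none of them.

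**Lemma 6.** *If $\varphi_{\mathcal D}$ has a commutative reversible model, then $\mathcal D$ has a tiling. If the model is finite, then $\mathcal D$ has a periodic tiling.*

*Proof.* The model gives a colouring $\kappa:S\to\Omega$. Choosing a witness for each atom defines an action of a group $G=\mathbb Z^r$ on $S$.

*Step 1: an invariant measure.* If $S$ is finite, let $\nu$ be the uniform probability measure on it.

Otherwise, send each state $s$ to the configuration $g\mapsto\kappa(gs)$, and replace $S$ by the closure of its image in $\Omega^G$. The group acts by shifts, and a configuration $\zeta$ has colour $\zeta(0)$. Each witness remains a witness, since "$\zeta(0)\in A$ implies $\zeta(g)\in B$" is a closed condition. The new space is compact and $G$ is abelian, so the Markov–Kakutani theorem gives an invariant Borel probability measure $\nu$.

Let $T_g$ be the unitary operator on $L^2(\nu)$ induced by $g$, so that $T_g\mathbf 1_Z=\mathbf 1_{gZ}$. For $(A,B)\in\mathcal E$, each of $S_A,S_B$ can be moved into the other, so they have equal measure. Therefore
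$$T_g\mathbf 1_{S_A}=\mathbf 1_{S_B}\ \text{ in }L^2(\nu),\quad\text{for some }g\in G.\tag{7}$$
In particular, (E1) gives $\nu(S_{\Omega_0})=1/4$.

Let $a_k,b^\ell_k,c^\ell_k$ be the indicators of the states coloured in $A_k,B^\ell_k,C^\ell_k$. A subscript $X$ denotes the sum over $k\in X$. Applying (7) to (E3), first for $(X,\emptyset)$ and then for $(\emptyset,X)$, we find $g(\ell,X)\in G$ with
$$T_{g(\ell,X)}\,a_X=c^\ell_X.\tag{8}$$

By the spectral theorem for commuting unitaries, there are a measure space $\Xi$ and a unitary map $\phi\mapsto\hat\phi$ from $L^2(\nu)$ onto $L^2(\Xi)$ that turns each $T_g$ into multiplication by a function $\gamma_g$. Here $|\gamma_g|=1$ and $\gamma_{g+g'}=\gamma_g\gamma_{g'}$. (For finite $S$ this is simultaneous diagonalization.) After discarding a null set, the transforms of the finitely many identities (7) and (8) hold at every $\xi\in\Xi$.

*Step 2: most witnesses agree.* Suppose that $\hat a_k(\xi)\ne0$ for some $k$, and fix $\ell$. We claim that there is $u\in\mathbb C$ with $|u|=1$ such that:

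- (i) $\hat c^\ell_k(\xi)=u\,\hat a_k(\xi)$ for all $k\in K$;
- (ii) $\gamma_{g(\ell,X)}(\xi)=u$ for more than three quarters of the sets $X\subseteq K$.

We omit $\xi$ and the superscript $\ell$. By (7) and (E3),
$$|\hat a_X+\hat b_Y|=|\hat b_X+\hat c_Y|\quad\text{for all }X,Y\subseteq K.$$
The cases $|X|+|Y|\le2$ show that the families $(\hat a_k,\hat b_k)_{k}$ and $(\hat b_k,\hat c_k)_{k}$ of vectors in $\mathbb C=\mathbb R^2$ have the same real Gram matrix. So an orthogonal map $O$ of the plane sends each $\hat a_k$ to $\hat b_k$, and each $\hat b_k$ to $\hat c_k$. The map $O$ may be a reflection, but $O^2$ is a rotation, that is, multiplication by some $u$ with $|u|=1$. This proves (i).

By (8) and (i), $\gamma_{g(\ell,X)}=u$ whenever $\hat a_X\ne0$. By (7) and (E2), there is $d\in D$ for which all nine numbers $\hat a_{(f,d)}$ are non-zero. Fix $X$ outside these nine indices. At most $126$ of its $512$ completions have $\hat a_X=0$. As $126/512<1/4$, this proves (ii).

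*Step 3: the majority operators.* Partition $\Xi$ into finitely many *cells*, according to which equations $\gamma_g(\xi)=\gamma_{g'}(\xi)$ hold for $g,g'$ among the elements $g(\ell,X)$.

Call a cell *good* if, for each $\ell$, there is a family of more than three quarters of the sets $X$ whose functions $\gamma_{g(\ell,X)}$ coincide on the cell. Let $u_\ell$ be this common function on each good cell, and let it be $1$ elsewhere. Multiplication by $u_1$ and $u_2$ defines commuting unitaries $U_1,U_2$ on $L^2(\nu)$. For $y\in\mathbb Z^2$, write $U^y=U_1^{y_1}U_2^{y_2}$.

By (ii), every $\hat a_k$ vanishes outside the good cells, and $u_\ell(\xi)$ is the number $u$ of Step 2 wherever that step applies. At the remaining points all $\hat a_k$ vanish, and so do all $\hat c_k^\ell$, by (8). Hence
$$U_\ell\,a_k=c^\ell_k.\tag{9}$$

*Step 4: each $U^ya_k$ is an indicator function.* Multiplication by the indicator of $\{\gamma_g=\gamma_{g'}\}$ corresponds to the orthogonal projection onto the functions fixed by $T_{g-g'}$. This projection is a conditional expectation, so it maps bounded real functions to bounded real functions. The projection associated with a cell is a product of such projections and their complements, so it does the same. We can thus write
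$$a_k=\sum_{\theta\text{ good}}\phi_\theta,$$
where $\phi_\theta$ is bounded and real, and $\hat\phi_\theta$ is supported on the cell $\theta$.

Take any good cells $\theta_1,\dots,\theta_j$, with $j\le4$ and repetitions allowed. For each $\ell$, their majority families have a common member $X_\ell$, because each family misses less than a quarter of the sets. Put
$$g=y_1\,g(1,X_1)+y_2\,g(2,X_2).$$
Then $U^y\phi_{\theta_i}=T_g\phi_{\theta_i}$ for all $i\le j$. In particular, these functions are bounded and real. Since $g$ preserves $\nu$,
$$\int\prod_{i\le j}U^y\phi_{\theta_i}\,d\nu=\int\prod_{i\le j}\phi_{\theta_i}\,d\nu .$$

Let $\rho=U^ya_k$. Expanding the powers gives $\int\rho^j\,d\nu=\int a_k^j\,d\nu=\int a_k\,d\nu$ for $j=2,3,4$. Therefore $\int(\rho^2-\rho)^2\,d\nu=0$. As $\rho$ is real, it takes only the values $0$ and $1$, almost everywhere.

*Step 5: reading off the tiling.* Both $\sum_ka_k$ and $\sum_kc^\ell_k$ equal the indicator of $S_{\Omega_0}$. By (9), this indicator is fixed by $U_1$ and $U_2$. So, for each $y$, the indicators $(U^{-y}a_k)_{k\in K}$ partition $S_{\Omega_0}$ up to a null set.

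Suppose $k=(f,d)$ and $k'=(f',d')$ with $(d,d')\notin H_\ell$. Then $C^\ell_k\cap A_{k'}=\emptyset$ by the definition of $\Omega$. Hence
$$\langle U^{-y}a_k,\ U^{-y-e_\ell}a_{k'}\rangle=\langle U_\ell a_k,\ a_{k'}\rangle=\langle c^\ell_k,a_{k'}\rangle=0,$$
so the two indicators on the left have almost disjoint supports.

Choose $s\in S_{\Omega_0}$ outside the countably many exceptional null sets. For each $y$, exactly one $(f,d)\in K$ satisfies $(U^{-y}a_{(f,d)})(s)=1$. Setting $\tau(y)=d$ defines a tiling.

If $S$ is finite, it has only finitely many indicator functions. The tuple $(a_k)_k$ then has a finite orbit under the operators $U^y$. Its stabilizer has finite index in $\mathbb Z^2$ and leaves $\tau$ invariant. ∎

### 4.3 The degree of undecidability

**Theorem 3.** *Satisfiability of $\mathfrak L(\mathsf{Kh})$ is $\Pi^0_1$-complete over commutative reversible models, and $\Sigma^0_1$-complete over finite commutative reversible models. Both lower bounds hold for conjunctions of positive atoms.*

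*Proof.* Hardness follows from Prop. 1 and Lemmas 5 and 6. Finite models can be enumerated and checked, which gives the $\Sigma^0_1$ bound.

For the $\Pi^0_1$ bound, Lemma 1 produces finitely many conjunctions, so it suffices to treat one. Let it be (1), with $I=\{1,\dots,r\}$. Let $Z$ be the set of maps $\zeta$ from $\mathbb Z^r$ to truth assignments such that $\zeta(x)\models\psi_i$ implies $\zeta(x+e_i)\models\chi_i$, for all $x$ and $i$. We claim that the conjunction has a commutative reversible model iff
$$\text{for all }j\in J\text{ and }g\in\mathbb Z^r,\text{ some }\zeta\in Z\text{ has }\zeta(0)\models\psi_j\text{ and }\zeta(g)\not\models\chi_j.\tag{10}$$

If (10) holds, then $Z$ is non-empty, and it is a model under shifts. Conversely, given a model, let $e_i$ act as a witness of the $i$-th positive atom. No $g\in\mathbb Z^r$ witnesses $\mathsf{Kh}(\psi_j,\chi_j)$, and the orbit of a state at which $g$ fails provides $\zeta$.

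By compactness, the required $\zeta$ exists iff its constraints can be met on every finite box. So (10) is a $\Pi^0_1$ condition. ∎

The construction also has a consequence for tilings. A *two-coloured Wang cube* of dimension $r$ is a unit cube with a bit on each of its $2r$ facets. A set of such cubes *tiles* $\mathbb Z^r$ if translated copies fill the space with matching bits on shared facets.

**Corollary 2.** *It is undecidable whether a set of two-coloured Wang cubes tiles $\mathbb Z^r$, when $r$ is part of the input.*

*Proof.* List $\mathcal E$ as $(E_1,E'_1),\dots,(E_r,E'_r)$. For each colour $t$, take the cube whose front facet in direction $i$ records whether $t\in E_i$, and whose back facet records whether $t\in E'_i$.

A tiling by these cubes gives a colouring of $\mathbb Z^r$ in which $e_i$ maps $S_{E_i}$ onto $S_{E'_i}$. This is a model of $\varphi_{\mathcal D}$, so $\mathcal D$ has a tiling by Lemma 6.

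Conversely, if $\mathcal D$ has a tiling, Lemma 5 gives commuting elements $g_i$ that map $S_{E_i}$ onto $S_{E'_i}$. Fix a state $s$, and place at $x\in\mathbb Z^r$ the cube of the colour of $g_1^{x_1}\cdots g_r^{x_r}s$. ∎

## 5 Final Remarks

Requiring actions to be reversible changes the logic of knowing how: it gains contraposition and loses the finite model property. Yet satisfiability stays in NP, even over finite models, because every ability order with a weight is realized by some finite permutation group. Once the group must be abelian, no decidable criterion can take the place of Thm. 1.

The groups built in Sec. 3 are products of wreath products of symmetric groups, which are far from abelian. We leave open where the boundary of decidability lies between these two cases. In particular, we do not know whether satisfiability is decidable when the plans form a finite nilpotent group, or a finite solvable one.
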